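# Near-optimality of the ℓ¹-norm and of the nuclear norm for the probability of uniform recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traonmilin, Gribonval and Vaiter proved that the $\ell^1$-norm and the nuclear norm are the best convex regularizers for sparse and low-rank models, when regularizers are ranked by certain bounds on restricted isometry constants. We rank regularizers by the actual probability that $m$ Gaussian measurements permit recovery of the whole model. In every dimension and for every sparsity or rank, the failure probability of these two norms exceeds that of any coercive convex regularizer by a factor at most polynomial in $m$. Consequently, if some such regularizer achieves uniform recovery from $m$ measurements with probability $1-\eta\ge 1/2$, they achieve it with the same probability from $m+O(\sqrt{m\log m})$ measurements. Weighted norms play the same role for sparsity in levels and for sparse plus low-rank models. We also prove exact optimality of the $\ell^1$-norm for the volume of descent cones of $1$-sparse vectors in every dimension, and we show that exact optimality of its failure probability is false in general.

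*Keywords:* convex regularization, uniform recovery, descent cones, sparse recovery, low-rank matrix recovery.

## 1. Introduction

Let $\mathcal H$ be a real Euclidean space of dimension $d$. An unknown element $x_0$ of a low-dimensional cone $\Sigma\subset\mathcal H$ is observed through $y=Mx_0$, where $M:\mathcal H\to\mathbb R^m$ is linear. It is estimated by

$$x^*\in\arg\min_{Mx=y}R(x).\tag{1}$$

The regularizer $R$ belongs to the class $\mathcal C$ of coercive continuous convex functions on $\mathcal H$. Recovery is *uniform* if every $x_0\in\Sigma$ is the unique solution of (1) for its own measurements. This happens exactly when $\ker M$ contains no nonzero point of

$$\mathcal T_R(\Sigma):=\{\gamma z:\ \gamma\in\mathbb R,\ R(x+z)\le R(x)\text{ for some }x\in\Sigma\}.$$

Traonmilin, Gribonval and Vaiter [15] call a regularizer optimal if it maximizes a *compliance measure*, which should express that recovery is uniform for as many operators as possible. Their first measures take this literally. They are the volume of the complement of $\mathcal T_R(\Sigma)$ in the sphere and, more generally, the probability that a random subspace avoids $\mathcal T_R(\Sigma)$ [15, Section 2.3]. No bound on these quantities was available for general regularizers [15, Section 2.6]. The main theorems of [15] therefore establish optimality of the $\ell^1$-norm and of the nuclear norm for two substitutes, $\delta^{\rm nec}_\Sigma$ and $\delta^{\rm suff}_\Sigma$, derived from the restricted isometry property (RIP).

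These substitutes are determined by the worst single direction in $\mathcal T_R(\Sigma)$. They do not exclude that another convex regularizer needs, say, half as many random measurements. Our subject is thus the following question: **can a convex regularizer, fixed before the measurements are drawn, do substantially better than the $\ell^1$-norm or the nuclear norm for uniform recovery?** We show that it cannot.

### 1.1 Related works

**Optimal regularizers.** The closest work is [15], which was preceded by [16, 17]. For the volume, the known optimality result concerns $1$-sparse vectors in $\mathbb R^3$, with weighted $\ell^1$-norms as the only competitors [16]. Atomic norms were proposed as the natural convex regularizers in [4]. Lower bounds, up to constants, for combinations of given norms appear in [12].

**Gaussian measurements.** Recovery of one fixed signal involves one convex cone, and its threshold is the statistical dimension of that cone [1]. Uniform recovery involves a non-convex union of cones, to which this theory does not apply. Numbers of measurements that suffice for uniform recovery are given in [5, 14] for the $\ell^1$-norm and in [11] for the nuclear norm. To our knowledge, the uniform thresholds of these norms have not been compared, at the level of the leading constant, with those of all convex regularizers. Our comparison does not require computing any threshold.

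**Origin of the tools.** The proofs of [15] find one bad direction for $R$ by maximizing $R$ over flat sparse vectors. We replace this maximum by an average over the symmetries of the model, which yields a polynomial fraction of an orbit. We use the description of a polytope by sparse vectors from [3, 18]. The partition in Lemma 3.2 is in the spirit of Nazarov's bound on Gaussian perimeters [10]. Lemma 2.6 is an auxiliary estimate for which we claim no novelty. For convex cones, bounds of this kind are in [1], and the comparison of random subspaces with a noise operator goes back at least to [7]. The negative half of Theorem 4.2 is due to McMullen and Shephard [8].

### 1.2 Contributions

Write $q_m(R)$ for the probability that uniform recovery fails with $m$ Gaussian measurements.

- In **Section 2** we give a lower bound on $q_m(R)$ that is valid for every $R\in\mathcal C$.
- In **Section 3** we prove our main results. The $\ell^1$-norm and the nuclear norm minimize $q_m$ over $\mathcal C$ up to a polynomial in $m$ (Theorem 3.5). They minimize the number of measurements up to a lower-order term (Theorem 3.6). We treat both the symmetric matrices of [15] and rectangular matrices, and we extend the comparison to product models (Theorem 3.7).
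- In **Section 4** we extend the three-dimensional result on volumes to all dimensions and to all of $\mathcal C$. We then show that the factor in Theorem 3.5 cannot be replaced by $1$.

| Model | Bound valid for all $R\in\mathcal C$ | Theorem |
|---|---|---|
| Sparse vectors | $q_m(\Vert\cdot\Vert_1)\le 3m^4\,q_m(R)$ | 3.5 |
| Low-rank rectangular matrices | $q_m(\Vert\cdot\Vert_*)\le 30\,m^{12}\,q_m(R)$ | 3.5 |
| Low-rank symmetric matrices | $q_m(\Vert\cdot\Vert_*)\le 2^{16}m^{20}\,q_m(R)$ | 3.5 |
| Sparsity in levels, sparse plus low-rank | $q_m(\Vert\cdot\Vert_w)\le 30\,d^6\,q_m(R)$ for some $w$ | 3.7 |
| $1$-sparse vectors, $m=d-1$ | $q_m(\Vert\cdot\Vert_1)\le q_m(R)$ | 4.1 |

### 1.3 Notations

A *block* consists of a space $\mathcal H$, a model $\Sigma$ and a compact group $G$ of isometries preserving $\Sigma$. We use three types, always with $1\le k<n/2$.

- **(S)** $\mathcal H=\mathbb R^n$, $\Sigma=\Sigma_k$ is the set of $k$-sparse vectors, and $G$ is the group of signed permutations.
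- **(M)** $\mathcal H=\mathbb R^{n\times n'}$ with $n\le n'$, $\Sigma$ is the set of matrices of rank at most $k$, and $G$ acts by $z\mapsto UzV^T$ with $U,V$ orthogonal.
- **(Sym)** $\mathcal H$ is the space of symmetric $n\times n$ matrices, $\Sigma$ is the set of those of rank at most $k$, and $G$ acts by $z\mapsto UzU^T$.

Matrices carry the Frobenius inner product. Vectors are identified with diagonal matrices, so that the nuclear norm $R^\star:=\|\cdot\|_*$ is the $\ell^1$-norm in type (S). With singular values $\sigma_1\ge\dots\ge\sigma_n$, we set

$$\Psi(z):=\sum_{j\le k}\sigma_j(z)-\sum_{j>k}\sigma_j(z).$$

Throughout, $(\mathcal H,\Sigma,G)$ is a Cartesian product of $L\ge1$ blocks with parameters $k_i,n_i$ and dimensions $d_i$. We put $k=\sum_i k_i$ and $d=\sum_i d_i$. For $w\in(0,\infty)^L$, let $\|z\|_w:=\sum_iw_i\|z_i\|_*$ and $\Psi_w(z):=\sum_iw_i\Psi(z_i)$. The symbols $\mathbb P_g,\mathbb E_g$ refer to the Haar probability on $G$. The letters $c,C$ denote positive absolute constants.

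## 2. The probability of uniform recovery as a compliance measure

### 2.1 Definition and reduction to norms

**Definition 2.1 (Failure probability).** Let $M:\mathcal H\to\mathbb R^m$, $m\ge1$, have independent standard Gaussian entries in orthonormal bases. For a cone $\mathcal T$, set

$$h_m(\mathcal T):=\mathbb P(\ker M\text{ contains a nonzero point of }\mathcal T).$$

We define $q_m(R):=h_m(\mathcal T_R(\Sigma))$, $p_m(R):=1-q_m(R)$ and $m_\eta(R):=\min\{m:q_m(R)\le\eta\}$.

All cones below are $\sigma$-compact, so these events are measurable. In the notation of [15], $p_{d-1}(R)$ is the volume compliance $A^U_\Sigma(R)$, and $q_m(R)=V_{d-m}(\mathcal T_R(\Sigma))$. For $m\ge d$ we have $h_m=0$.

The next lemma is a variant of the reduction to atomic gauges in [15, Section 2.5].

**Lemma 2.2 (Reduction to norms).** *For every $R\in\mathcal C$ there is a norm $N$ such that $\mathcal T_N(\Sigma)\subseteq\mathcal T_R(\Sigma)$.*

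*Proof.* Let $j$ be the gauge of $\{R\le R(0)+1\}$, which is a compact convex neighborhood of $0$. Suppose that $z\ne0$, $x\in\Sigma$ and $j(x+z)\le j(x)$. Then $x\neq0$, and we may rescale $(x,z)$ so that $j(x)=1$. This gives $R(x+z)\le R(0)+1=R(x)$. Hence $\mathcal T_j(\Sigma)\subseteq\mathcal T_R(\Sigma)$.

Set $N(x)=j(x)+j(-x)$. If $N(x+z)\le N(x)$, then $j(x+z)\le j(x)$ or $j(-x-z)\le j(-x)$. As $\Sigma=-\Sigma$, we get $\mathcal T_N(\Sigma)\subseteq\mathcal T_j(\Sigma)$. ∎

### 2.2 Averaging over the symmetries of the model

**Definition 2.3 (Steep directions).** For a norm $N$, let $\bar N(z):=\mathbb E_gN(gz)$. For $\kappa>0$, set

$$\mathcal D_N(\kappa):=\{z:\ \bar N(x)-\bar N(x-z)\ge\kappa\bar N(z)\text{ for some }x\in\Sigma\}.$$

This set is stable under $G$ and under multiplication by real scalars.

**Lemma 2.4 (Orbits of steep directions).** *Let $N$ be a norm.*

1. *Every nonzero $z\in\mathcal D_N(\kappa)$ satisfies $\mathbb P_g(gz\in\mathcal T_N(\Sigma))\ge\kappa/d$.*
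2. *If every nonzero point $z$ of a cone $\mathcal T$ satisfies $\mathbb P_g(gz\in\mathcal T_N(\Sigma))\ge\varepsilon>0$, then $h_m(\mathcal T)\le q_m(N)/\varepsilon$.*

*Proof.* The functions $f_\xi(g)=\langle\xi,gz\rangle$, $\xi\in\mathcal H$, form a subspace of $L^2(G)$ of dimension at most $d$ that is invariant under left translations. The sum of the squares of an orthonormal basis does not depend on the basis. It is therefore constant on $G$, and equal to the dimension. By Cauchy–Schwarz,

$$\|f_\xi\|_\infty^2\le d\|f_\xi\|_2^2\le d\|f_\xi\|_\infty\|f_\xi\|_1 .$$

For $\xi$ in the dual unit ball of $N$ we have $\|f_\xi\|_1\le\bar N(z)$. Thus $N(gz)\le d\bar N(z)$ for all $g$.

Take $x$ as in Definition 2.3 and put $X(g)=N(gx)-N(gx-gz)$. Then $X\le d\bar N(z)$ and $\mathbb E_gX\ge\kappa\bar N(z)$, so $\mathbb P_g(X>0)\ge\kappa/d$. Since $X(g)>0$ implies $gz\in\mathcal T_N(\Sigma)$, the first claim follows.

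For the second claim, draw $g$ independently of $M$. The operator $Mg^{-1}$ has the law of $M$, and its kernel is $g\ker M$. For each $M$ whose kernel contains a nonzero point of $\mathcal T$, recovery with $Mg^{-1}$ fails with conditional probability at least $\varepsilon$. ∎

### 2.3 Two properties of Gaussian kernels

**Lemma 2.5 (Small linear deformations).** *If $\|A-I\|_{op}\le d^{-2}$, then $h_m(A^{-1}\mathcal T)\le e^2h_m(\mathcal T)$ for every cone $\mathcal T$.*

*Proof.* We may assume $m<d$. The singular values of $\tilde A=A/(1-d^{-2})$ lie in $[1,1+2/(d^2-1)]$. The kernel of $M$ meets $A^{-1}\mathcal T$ nontrivially if and only if that of $M\tilde A^{-1}$ meets $\mathcal T$ nontrivially. If $\varphi$ is the density of $M$, the density of $M\tilde A^{-1}$ at $Y$ is $|\det\tilde A|^m\varphi(Y\tilde A)$. This is at most $e^2\varphi(Y)$, because $dm\le d^2-1$. ∎

**Lemma 2.6 (Effect of additional measurements).** *For every cone $\mathcal T$ and $1\le m\le m'$,*

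$$(1-h_m(\mathcal T))\,h_{m'}(\mathcal T)\le e^{-c(m'-m)^2/m'}\,h_m(\mathcal T).$$

*Proof.* See Appendix A.2. ∎

## 3. Near-optimal regularizers for sparse and low-rank models

By the null space property (Fact A.1), $\mathcal T_{\|\cdot\|_w}(\Sigma)=\{\Psi_w\ge0\}$. We consider the directions that violate this property with a margin $\tau>0$:

$$\mathcal K_w(\tau):=\{z:\Psi_w(z)\ge\tau\|z\|_w\}.$$

For a single block the weight is irrelevant and we write $\mathcal K(\tau)$. We first show that requiring a polynomially small margin costs a polynomial factor in probability. We then show that a margin gives steepness for every norm.

### 3.1 From failure to failure with a margin

**Lemma 3.1 (Creation of a margin).** *Let $\tau_0:=1/(2d^3)$. For all $w$ and $m$,*

$$q_m(\|\cdot\|_w)\le2e^2d\;h_m(\mathcal K_w(\tau_0)).$$

For sparse vectors, $d$ can be exponentially larger than $m$. We need a version that does not involve $d$.

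**Lemma 3.2 (Margin and small support).** *In type (S), let $2k\le m<n$ and $\tau_1:=1/(2km+1)$. Then*

$$q_m(\|\cdot\|_1)\le e\;h_m(\mathcal K(\tau_1)\cap\Sigma_{m+1}).$$

*Proofs.* See Appendix A.3. ∎

### 3.2 From a margin to steepness

**Lemma 3.3 (Vectors and rectangular matrices).** *Suppose that all blocks are of type (S) or (M). For every norm $N$ there is $w\in(0,\infty)^L$ such that $\mathcal K_w(\tau)\subseteq\mathcal D_N(\tau/k)$ for all $\tau>0$.*

In type (Sym), the group cannot change the sign of a single eigenvalue. The averaged norm may then depend on the signature, as $\|z\|_*+|\mathrm{tr}\,z|$ does. We handle this by opening a spectral gap with a second deformation.

**Lemma 3.4 (Symmetric matrices).** *In type (Sym), let $\kappa_0:=1/(128n^3d^6)$. There are linear maps $A_1,\dots,A_n$ with $\|A_j-I\|_{op}\le d^{-2}$ such that, for every norm $N$,*

$$\mathcal K(\tau_0)\subseteq\bigcup_{j=1}^nA_j^{-1}\mathcal D_N(\kappa_0).$$

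*Proofs.* See Appendix A.4. ∎

### 3.3 Near-optimality of the ℓ¹-norm and of the nuclear norm

**Theorem 3.5 (Near-optimal failure probability).** *Consider a single block. For every $R\in\mathcal C$ and every $m\ge1$,*

$$q_m(R^\star)\le\Gamma_m\,q_m(R),$$

*where $\Gamma_m=3m^4$ in type (S), $\Gamma_m=30m^{12}$ in type (M), and $\Gamma_m=2^{16}m^{20}$ in type (Sym).*

*Proof.* We may assume that $m<d$ and, by Lemma 2.2, that $R=N$ is a norm.

For $x,x'\in\Sigma$, either $N(x)\le N(x')$ or $N(x')\le N(x)$, so $\Sigma-\Sigma\subseteq\mathcal T_N(\Sigma)$. Hence $q_m(N)=1$ whenever $\Sigma-\Sigma$ contains a subspace of dimension greater than $m$. It contains a coordinate subspace of dimension $2k$ in type (S), the matrices $e_1v^T$ in type (M), and the matrices $e_1v^T+ve_1^T$ in type (Sym). We may therefore assume $m\ge2k$, $m\ge n'$ and $m\ge n$, respectively. In both matrix types, this gives $d\le m^2$.

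*Type (M).* Lemmas 3.1, 3.3 and 2.4 give

$$q_m(R^\star)\le2e^2d\cdot\frac{dk}{\tau_0}\,q_m(N)\le30d^6q_m(N).\tag{2}$$

*Type (Sym).* Lemmas 3.1, 3.4, 2.5 and 2.4 give, since $n^2\le2d$,

$$q_m(R^\star)\le2e^2d\cdot ne^2\cdot\frac d{\kappa_0}\,q_m(N)=256e^4n^4d^8q_m(N)\le2^{16}d^{10}q_m(N).$$

*Type (S).* Let $z\in\mathcal K(\tau_1)$ be nonzero and supported in a set $J$ of size $m+1$. Write a uniform element of $G$ as $g_0g_1$, where $g_0$ is uniform in $G$ and $g_1$ is an independent uniform signed permutation of $J$. For fixed $g_0$, apply Lemma 3.3 and Lemma 2.4(1) in the block $\mathbb R^J$, to the restriction of $N\circ g_0$. Averaging over $g_0$ gives

$$\mathbb P_g(gz\in\mathcal T_N(\Sigma))\ge\frac{\tau_1}{k(m+1)}.$$

By Lemma 3.2 and Lemma 2.4(2),

$$q_m(R^\star)\le e\,k(m+1)(2km+1)\,q_m(N)\le3m^4q_m(N),$$

where the last step uses $2\le2k\le m$. ∎

The factor $\Gamma_m$ depends neither on $k$ nor on the ambient dimension. In particular, along any sequence of problems with $m\to\infty$, no sequence of regularizers in $\mathcal C$ improves the error exponent $-\frac1m\log q_m$ of $R^\star$. The case $m=d-1$ bounds from below the volume of $\mathcal T_R(\Sigma)$ in the sphere for an arbitrary $R$. This is the kind of estimate asked for in [15, Section 2.6].

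**Theorem 3.6 (Near-optimal number of measurements).** *Consider a single block. For every $R\in\mathcal C$ and every $\eta\in(0,1/2]$,*

$$m_\eta(R^\star)\le m_\eta(R)+C\sqrt{m_\eta(R)\log m_\eta(R)}.$$

*Moreover, if $q_{m'}(R^\star)\ge1/2$, then for every $m\le m'$,*

$$\sup_{R\in\mathcal C}p_m(R)\le2\,\Gamma_{m'}\,e^{-c(m'-m)^2/m'}.$$

*Proof.* Theorem 3.5 at $m'$, followed by Lemma 2.6 for $\mathcal T_R(\Sigma)$, gives

$$p_m(R)\,q_{m'}(R^\star)\le\Gamma_{m'}\,e^{-c(m'-m)^2/m'}\,q_m(R).\tag{3}$$

The second claim follows.

For the first, let $m=m_\eta(R)$. The previous proof shows that $m\ge2$. Take $m'=m+\lceil C'\sqrt{m\log m}\rceil$. Then $m'\le(2+C')m$ and $(m'-m)^2/m'\ge C'^2\log m/(2+C')$. For a large enough absolute constant $C'$, it follows that $\Gamma_{m'}e^{-c(m'-m)^2/m'}\le1/2$. Since $p_m(R)\ge1/2$ and $q_m(R)\le\eta$, inequality (3) gives $q_{m'}(R^\star)\le\eta$. ∎

Thus, a fixed percentage below the uniform threshold of $R^\star$, every regularizer in $\mathcal C$ succeeds with exponentially small probability. The competitor may depend on $m$, $k$ and the dimension. It need not be symmetric or efficiently computable.

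### 3.4 Sparsity in levels and sparse plus low-rank models

For product models, [15, Section 4] optimizes among the norms $\|\cdot\|_w$ and leaves open whether other convex regularizers do better. For the probability of recovery, little is lost by this restriction, for any number of levels.

**Theorem 3.7 (Weighted norms suffice).** *Suppose that all blocks are of type (S) or (M). For every $R\in\mathcal C$ there is $w\in(0,\infty)^L$ such that, for all $m\geq1$ and $\eta\in(0,1/2]$,*

$$q_m(\|\cdot\|_w)\le30d^6q_m(R),\qquad m_\eta(\|\cdot\|_w)\le m_\eta(R)+C\Big(\sqrt{m_\eta(R)\log d}+\log d\Big).$$

*Proof.* Take $N$ from Lemma 2.2 and $w$ from Lemma 3.3. The derivation of (2) applies unchanged. Then (3) holds for $\|\cdot\|_w$ with $30d^6$ in place of $\Gamma_{m'}$. It remains to choose $m'$ with $c(m'-m)^2/m'\ge\log(60d^6)$. ∎

### 3.5 Discussion

Our lemmas also contain the optimality statements of [15]. Let $z\ne0$ satisfy $\Psi(z)\ge0$. Increasing $\sigma_1(z)$ slightly creates a margin. In type (Sym), a possible change of sign and a much smaller increase of the largest eigenvalue then give the hypotheses of Lemma A.6. By Lemma 2.4, $z$ is a limit of points whose orbits meet $\mathcal T_R(\Sigma)$.

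Hence $R^\star$ minimizes the supremum over $\mathcal T_R(\Sigma)\setminus\{0\}$ of every continuous function of the singular values. Both $\delta^{\rm nec}_\Sigma$ and $\delta^{\rm suff}_\Sigma$ are decreasing functions of such suprema [15, Section 3]. One point of each orbit is enough for these measures, whereas Theorem 3.5 needs a polynomial fraction.

## 4. Is exact optimality possible?

We give one positive and one negative answer.

**Theorem 4.1 (Optimal volume for $1$-sparse vectors).** *Let $\Sigma=\Sigma_1\subset\mathbb R^n$ with $n\ge3$. Then*

$$A^U_\Sigma(\|\cdot\|_1)=\max_{R\in\mathcal C}A^U_\Sigma(R).$$

*Among weighted $\ell^1$-norms, only the multiples of $\|\cdot\|_1$ attain the maximum.*

**Theorem 4.2 (Failure of exact optimality).** *Let $\Sigma=\Sigma_k\subset\mathbb R^n$ with $k\ge2$, and let $2k\le m\le\min(3k-2,\,n-2)$. There is a polyhedral norm $R$ such that*

$$q_m(R)<1=q_m(\|\cdot\|_1).$$

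*Proofs.* See Appendix A.5. ∎

So $\Gamma_m$ cannot be replaced by $1$ in Theorem 3.5. Some restriction on $\eta$ is also needed in Theorem 3.6. Indeed, for $n\ge3k$ and $\eta$ close enough to $1$, Theorem 4.2 gives a norm $R$ with $m_\eta(R)=2k$, while $m_\eta(\|\cdot\|_1)\ge3k-1$.

## 5. Discussion and future work

For uniform recovery from Gaussian measurements, the $\ell^1$-norm and the nuclear norm have the best error exponent in $\mathcal C$ and, to first order, the smallest number of measurements. A first-order gain requires leaving the framework (1) with $R\in\mathcal C$, or letting $R$ depend on $M$.

Several questions are not settled here. The exponents in $\Gamma_m$ have not been optimized, and we do not know whether $\Gamma_m$ can be bounded. A bounded factor would remove the logarithm from Theorem 3.6. Theorem 4.2 uses kernels of dimension at least two, so it does not decide exact optimality for $A^U_\Sigma$ when $k\ge2$. Finally, Theorem 3.7 does not identify the best weights, and it does not cover products that contain a symmetric block.

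## A. Appendices

### A.1 Known results used in the proofs

**Fact A.1 (Null space property [6, 11]).** $\mathcal T_{\|\cdot\|_w}(\Sigma)=\{z:\Psi_w(z)\ge0\}$.

Indeed, Mirsky's inequality [9] states that $\|x-z\|_*\ge\sum_j|\sigma_j(x)-\sigma_j(z)|$. It gives $\|x+z\|_w\ge\|x\|_w-\Psi_w(z)$ for $x\in\Sigma$. Equality holds when each $-x_i$ is a rank-$k_i$ truncation of $z_i$. The same inequality shows that $\Psi$ is $1$-Lipschitz for the nuclear norm.

**Fact A.2 (see [3, 18]).** The set $\{v\in\mathbb R^n:\|v\|_\infty\le1,\ \|v\|_1\le k\}$ is the convex hull of the vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries.

**Fact A.3 (Borell [2]).** Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0<\rho<1$. Let $\Phi$ be the standard normal distribution function. Among measurable sets $E$ with $\mathbb P(X\in E)=\Phi(t)$, half-spaces minimize $\mathbb P(X\in E,X'\notin E)$. Explicitly,

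$$\mathbb P(X\in E,\ X'\notin E)\ge\frac1{2\pi}\int_0^{\arccos\rho}e^{-t^2/(1+\cos\vartheta)}\,d\vartheta .$$

**Fact A.4 (Šidák [13]).** If $(U,V)$ is a centered Gaussian pair and $s>0$, then $\mathbb P(|U|<s,|V|<s)\ge\mathbb P(|U|<s)\,\mathbb P(|V|<s)$. Equivalently, the events $\{|U|\ge s\}$ and $\{|V|\ge s\}$ are nonnegatively correlated.

### A.2 Proof of Lemma 2.6

**Lemma A.5 (Influence of one row).** *Let $M$ be a standard Gaussian $j\times d$ matrix with $j\ge2$, and let $M^-$ be $M$ without its first row. Let $f\in L^2$ satisfy $f(UM)=f(M)$ for all $U\in O(j)$, and let $f_D$ be its Hermite component of degree $D$. Then*

$$\|f-\mathbb E[f\mid M^-]\|_2^2\ge\sum_{D\ge1}\frac D{3D+2j}\|f_D\|_2^2 .$$

*Proof.* Conditioning on $M^-$ deletes the Hermite products that involve the first row, and each $f_D$ is $O(j)$-invariant. We may therefore assume $f=f_D$ with $D\ge1$ and $\|f\|_2=1$.

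The map $f\mapsto F=\mathbb Ef(\cdot+M)$ sends the Hermite product $He_\alpha$ to the monomial $x^\alpha$, and it commutes with orthogonal substitutions. It is an isometry if the monomials are declared orthogonal with $\|x^\alpha\|^2=\alpha!$. For this inner product, multiplication by a variable is adjoint to differentiation in that variable.

Decompose $F$ according to its degrees $(D_1,\dots,D_j)$ in the rows. The squared norms of the components define a probability law for these degrees. They are exchangeable and sum to $D$. Hence $\mathbb ED_1=D/j$ and $\mathbb ED_1D_2\le(D/j)^2$. The quantity to be bounded from below is $\mathbb P(D_1\ge1)$.

Let $E_{ab}=\sum_lx_{al}\,\partial/\partial x_{bl}$, and let $\nabla_a$ be the gradient in row $a$. If $P$ has degrees $(r,s)$ in the first two rows and $Q$ has degrees $(r+1,s-1)$, then

$$\langle E_{12}P,Q\rangle=\langle\nabla_2P,\nabla_1Q\rangle\le\sqrt{s(r+1)}\,\|P\|\,\|Q\|.$$

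Thus $\|E_{12}F\|^2\le\mathbb E[(D_1+1)D_2]$. By symmetry, the same bound holds for $E_{21}F$.

Rotating the first two rows by $\pi/4$ is an isometry that fixes $F$ and conjugates $E_{11}-E_{22}$ to $\pm(E_{12}+E_{21})$. Therefore

$$\mathbb E(D_1-D_2)^2=\|(E_{12}+E_{21})F\|^2\le4\,\mathbb E[(D_1+1)D_2].$$

This yields $\mathbb ED_1^2\le3\,\mathbb ED_1D_2+2\,\mathbb ED_1\le3(D/j)^2+2D/j$. Finally,

$$\mathbb P(D_1\ge1)\ge\frac{(\mathbb ED_1)^2}{\mathbb ED_1^2}\ge\frac D{3D+2j}.\qquad∎$$

*Proof of Lemma 2.6.* Write $q_j=h_j(\mathcal T)$ and $p_j=1-q_j$. We may assume $m<m'$, $p_m>0$ and $q_{m'}>0$. Then $\Lambda_j:=\log(p_j/q_j)$ is finite and nondecreasing for $m\le j\le m'$.

**Step 1: one measurement.** Fix $m<j\le m'$. Let $f$ be the indicator of the $j\times d$ matrices whose kernel avoids $\mathcal T\setminus\{0\}$, and let $\bar f=\mathbb E[f\mid M^-]$. With probability $p_{j-1}$ the kernel of $M^-$ already avoids this set, and then $\bar f=1$. Hence

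$$p_j-p_{j-1}\ge\mathbb E[\bar f(1-\bar f)]=\|f-\bar f\|_2^2.$$

By Lemma A.5 and the inequality $x/(3x+2)\ge(1-e^{-x})/5$,

$$p_j-p_{j-1}\ge\frac15\sum_D(1-e^{-D/j})\|f_D\|_2^2=\frac15\,\mathbb P\big(f(M)=1,\ f(M')=0\big),$$

where $M,M'$ have correlation $e^{-1/j}$.

Write $p_j=\Phi(t)$ and apply Fact A.3. We have $\arccos e^{-1/j}\ge j^{-1/2}$, and $1/(1+\cos\vartheta)\le(1+\vartheta^2)/2$ on $[0,1]$. Restricting the integral to $\vartheta\le\min(j^{-1/2},(1+|t|)^{-1})$ gives

$$p_j-p_{j-1}\ge c_0\,e^{-t^2/2}\min\big(j^{-1/2},(1+|t|)^{-1}\big).$$

Up to absolute factors, $p_jq_j$ equals $e^{-t^2/2}/(1+|t|)$, and $1+|\Lambda_j|$ equals $(1+|t|)^2$. Also, $e^{\Lambda_j-\Lambda_{j-1}}-1=(p_j-p_{j-1})/(p_{j-1}q_j)$. We obtain an absolute constant $c_1\in(0,1]$ such that

$$\Lambda_j-\Lambda_{j-1}\ge c_1\min\Big(1,\sqrt{(1+|\Lambda_j|)/m'}\Big).\tag{4}$$

**Step 2: summation.** Put $r=m'-m$ and $\Delta=\Lambda_{m'}-\Lambda_m$. If at least $r/2$ increments are at least $c_1$, then $\Delta\ge c_1r/2\ge c_1r^2/(2m')$.

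Otherwise, at least $r/2$ increments are smaller than $c_1$. For each of them, $|s|\le1+|\Lambda_j|$ on $[\Lambda_{j-1},\Lambda_j]$, and (4) gives

$$\int_{\Lambda_{j-1}}^{\Lambda_j}|s|^{-1/2}\,ds\ge\frac{c_1}{\sqrt{m'}}.$$

The integral of $|s|^{-1/2}$ over an interval of length $\Delta$ is at most $\sqrt{8\Delta}$. Hence $\Delta\ge c_1^2r^2/(32m')$.

In both cases, we conclude with $p_mq_{m'}=e^{-\Delta}q_mp_{m'}$. ∎

### A.3 Proofs for Section 3.1

*Proof of Lemma 3.1.* Let $\epsilon=d^{-2}$. For block $i$, consider the matrices $B=\pm\frac12(e_ae_b^T+e_be_a^T)$ with $1\le a\le b\le n_i$, keeping only $a=b$ in type (S). Let $A_{i,B}$ replace $z_i$ by $z_i+\epsilon\Pi(Bz_i)$ and fix the other blocks. Here $\Pi$ takes the symmetric part in type (Sym), and is the identity otherwise. This defines at most $2d$ maps, each within $\epsilon$ of $I$. By Fact A.1, Lemma 2.5 and a union bound, it suffices to show that each $z$ with $\Psi_w(z)\ge0$ is sent into $\mathcal K_w(\tau_0)$ by one of them.

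Choose $i$ with $w_i\|z_i\|_*/d_i\ge\|z\|_w/d$. Take a singular value decomposition $z_i=\sum_j\sigma_ju_jv_j^T$. In types (S) and (Sym) we take $v_j=\pm u_j$, and in type (S) the $u_j$ are coordinate vectors. Set

$$S=\sum_{j\le k_i}\sigma_ju_ju_j^T-\sum_{j>k_i}\sigma_ju_ju_j^T .$$

Then $\|z_i\|_*=\|S\|_*\le d_i\max_{a,b}|S_{ab}|$. In type (S) this holds because $S$ is diagonal. In the other types it follows from $\|S\|_*\le\sqrt{n_i}\|S\|_F$ and $n_i^{3/2}\le n_i(n_i+1)/2\le d_i$. We can thus choose $B$ with $\langle B,S\rangle\ge\|z_i\|_*/d_i$.

Let $z'=A_{i,B}z$ and $b_j=u_j^TBu_j$. Pairing $z_i'$ with $\sum_{j\le k_i}u_jv_j^T$, which is fixed by $\Pi$, gives

$$\sum_{j\le k_i}\sigma_j(z_i')\ge\sum_{j\le k_i}\sigma_j(1+\epsilon b_j).$$

Since $\Pi$ does not increase the nuclear norm,

$$\|z_i'\|_*\le\sum_j\sigma_j\|(I+\epsilon B)u_j\|_2\le\sum_j\sigma_j(1+\epsilon b_j+\epsilon^2/2).$$

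Subtracting the second bound from twice the first gives

$$\Psi(z_i')\ge\Psi(z_i)+\epsilon\langle B,S\rangle-\epsilon^2\|z_i\|_*/2.$$

Hence

$$\Psi_w(z')\ge\epsilon\,\frac{w_i\|z_i\|_*}{d_i}\Big(1-\frac{\epsilon d_i}2\Big)\ge\frac3{4d^3}\|z\|_w.$$

As $\|z'\|_w\le(1+\epsilon)\|z\|_w\le\frac54\|z\|_w$, we get $z'\in\mathcal K_w(\tau_0)$. ∎

*Proof of Lemma 3.2.* We discard the null set of matrices that have $k$ dependent columns. For $|T|=k$, let

$$\rho_T(M)=\max_{z\in\ker M\setminus\{0\}}\frac{\|z_T\|_1}{\|z_{T^c}\|_1},\qquad\rho=\max_T\rho_T .$$

Then $q_m(\|\cdot\|_1)=\mathbb P(\rho\ge1)$. Order the sets $T$, and partition $\{\rho\ge1\}$ into the sets $\Omega_T$ on which $T$ is the first maximizer.

Let $\zeta=1+1/(km)$, and let $F_T$ divide the columns indexed by $T$ by $\zeta$. This multiplies the coordinates in $T$ of kernel vectors by $\zeta$. Therefore $\rho_T(F_TM)=\zeta\rho_T(M)$, while $\rho_{T'}(F_TM)\le\zeta\rho_{T'}(M)$ for every $T'$. It follows that $F_T\Omega_T\subseteq\Omega_T\cap\{\rho\ge\zeta\}$, and these images are disjoint.

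The map $F_T$ does not decrease the Gaussian density, and its Jacobian is $\zeta^{-km}\ge1/e$. Summing over $T$ gives $\mathbb P(\rho\ge\zeta)\ge\mathbb P(\rho\ge1)/e$.

Now let $z\in\ker M\setminus\{0\}$ satisfy $\|z_T\|_1\ge\zeta\|z_{T^c}\|_1$, and fix a closed orthant containing $z$. In this orthant, the $m+1$ linear equations $Mv=0$ and $\|v\|_1=1$ define a polytope. Its vertices are $(m+1)$-sparse. The function $\|v_T\|_1-\|v_{T^c}\|_1$ is linear on the polytope, and its value at $z/\|z\|_1$ is at least $(\zeta-1)/(\zeta+1)=\tau_1$. A maximizing vertex belongs to $\ker M\cap\mathcal K(\tau_1)\cap\Sigma_{m+1}$. ∎

### A.4 Proofs for Section 3.2

*Proof of Lemma 3.3.* By $G$-invariance and the singular value decomposition, it suffices to work with diagonal elements. On these, $\bar N$ is invariant under signed permutations within each block. Let $\mathbf 1_i$ be the indicator of the first $k_i$ diagonal positions of block $i$. Define the norm $\phi(s)=\bar N(s_1\mathbf 1_1,\dots,s_L\mathbf 1_L)$ on $\mathbb R^L$.

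**Step 1: the weights.** Let $t$ maximize $\prod_is_i^{k_i}$ on $\{s\ge0:\phi(s)\le1\}$. All $t_i$ are positive, and $\phi(t)=1$. Put $w_i=1/(kt_i)$. First-order optimality gives $\sum_ik_i(s_i-t_i)/t_i\le0$ whenever $\phi(s)\le1$. By homogeneity,

$$\phi(s)\ge\sum_ik_iw_is_i\quad\text{for all }s\in\mathbb R^L,\qquad\text{with equality at }s=t.\tag{5}$$

By sign invariance, setting coordinates to zero does not increase $\bar N$. A coordinate vector of block $i$ therefore has norm at most $1/t_i$. Consequently $\bar N\le k\|\cdot\|_w$.

**Step 2: the base point.** Let $z\in\mathcal K_w(\tau)$. We may assume that each $z_i$ is nonnegative and nonincreasing. After rescaling $z$, we may also assume $\|z_i\|_1\le t_i$ for all $i$. Write $z_i=z_i'+z_i''$, where $z'_i$ keeps the first $k_i$ entries. Put $a_i=\|z_i'\|_1/k_i$ and $b_i=\|z''_i\|_1/k_i$. Define $x\in\Sigma$ by

$$x_i=(t_i-b_i)\mathbf 1_i+z_i'.$$

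Averaging over the permutations of the first $k_i$ positions and using (5), we get

$$\bar N(x)\ge\phi(t-b+a)\ge1+\Psi_w(z).$$

On the other hand, $x_i-z_i=(t_i-b_i)\mathbf 1_i-z_i''$ has $\ell^\infty$-norm at most $t_i$ and $\ell^1$-norm $k_it_i$. Fact A.2, applied in every block, gives $\bar N(x-z)\le\phi(t)=1$. Thus

$$\bar N(x)-\bar N(x-z)\ge\Psi_w(z)\ge\tau\|z\|_w\ge\frac\tau k\,\bar N(z).\qquad∎$$

For a symmetric matrix, $\lambda_1\ge\lambda_2\ge\cdots$ denote the eigenvalues in algebraic order.

**Lemma A.6 (Steepness under a spectral gap).** *In type (Sym), let $0<\gamma\le\tau\le1$, and let $z\ne0$ satisfy*

$$\Psi(z)\ge\tau\|z\|_*,\qquad\mathrm{tr}\,z\ge-\Psi(z),\qquad\lambda_1(z)\ge(1+\gamma)\lambda_2(z).$$

*Then $z\in\mathcal D_N\big(\gamma\tau/(2n^2)\big)$ for every norm $N$.*

*Proof.* We may assume that $z$ is diagonal. The restriction $\phi$ of $\bar N$ to diagonal matrices is a permutation-invariant norm on $\mathbb R^n$. For a nonnegative vector, we write $|\cdot|$ for the sum of its entries and $\mathrm{top}_l(\cdot)$ for the sum of its $l$ largest entries.

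Let $T$ index $k$ entries of $z$ of largest magnitude. Decompose $z_T=a-b$ and $z_{T^c}=a'-b'$ into positive and negative parts. Set

$$\alpha=|a|-|b'|,\qquad\beta=|b|-|a'|,\qquad\theta=\frac k{k+\gamma}.$$

Then $\alpha+\beta=\Psi(z)$ and $\alpha-\beta=\mathrm{tr}\,z$, so $\alpha\ge0$.

For $\xi$ in the dual unit ball of $\phi$, put $u=\max_{T^c}\xi$ and $v=\min_{T^c}\xi$. Call $\xi$ *ordered* if $\xi\ge u$ on $\operatorname{supp}a$ and $\xi\le v$ on $\operatorname{supp}b$.

**Step 1.** We construct $y$ supported in $T$ with the following properties:

- (i) each $y_i$ lies between $0$ and $z_i$, and $\|y\|_1\ge\Psi(z)/2$;
- (ii) $\sum_i z_i=\zeta\sum_i y_i$ for some $\zeta\in[1,2]$;
- (iii) $\langle\xi,z\rangle\ge\langle\xi,y\rangle-\theta\phi(y)$ for every ordered $\xi$.

*Case $\beta\ge0$.* Take $y=y^+-y^-$, where $0\le y^+\le a$, $|y^+|=\alpha$, $0\le y^-\le b$ and $|y^-|=\beta$. Properties (i) and (ii) hold, with $\zeta=1$. For ordered $\xi$,

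$$\langle\xi,a-y^+-b'\rangle\ge u(|a|-\alpha-|b'|)=0,$$

$$\langle\xi,a'-(b-y^-)\rangle\ge v(|a'|-|b|+\beta)=0.$$

Adding these gives $\langle\xi,z-y\rangle\ge0$, which implies (iii).

*Case $\beta<0$.* Here $a$ and $a'$ are nonzero. Since $(1-\theta)\alpha\le\tau\|z\|_1\le\alpha+\beta$, we have $-\beta\le\theta\alpha$. Hence $\mu:=(\alpha-\beta)/(1+\theta)$ satisfies

$$-\beta\le\theta\mu,\qquad\Psi(z)/2\le\mu\le\alpha\le|a|.$$

Define $0\le y\le a$ by keeping the entries of $a$ in decreasing order until their total reaches $\mu$, truncating the last one. Then $\mathrm{top}_l(y)=\min(\mu,\mathrm{top}_l(a))$. Properties (i) and (ii) hold, with $\zeta=1+\theta$.

Put $r=(-\beta/|a'|)\,a'$, so that $0\le r\le a'$ and $|r|=-\beta$. We claim that

$$\mathrm{top}_l(r)\le\theta\,\mathrm{top}_l(y)\quad\text{for all }l\geq1.\tag{6}$$

If $\mathrm{top}_l(a)\ge\mu$, this follows from $|r|\le\theta\mu$. Otherwise $l<\#\operatorname{supp}a\le k$. Every nonzero entry of $a$ is at least $\|a'\|_\infty$. By the spectral gap, the largest is at least $(1+\gamma)\|a'\|_\infty$. Therefore

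$$\theta\,\mathrm{top}_l(y)\ge\theta(l+\gamma)\|a'\|_\infty\ge l\|a'\|_\infty\ge\mathrm{top}_l(r),$$

which proves (6).

Let $\xi$ be ordered, and let $\omega=(u-\xi_j)_{j\in T^c}\ge0$. As $n-k\ge k$, there is a permuted copy $\tilde y$ of $y$ supported in $T^c$ and sorted in the same order as $\omega$. The rearrangement inequality, (6) and Abel summation give

$$\langle\omega,r\rangle\le\theta\langle\omega,\tilde y\rangle\le\theta\big(u\mu+\phi(y)\big).$$

This means that $\langle\xi,r\rangle\ge-u\beta-\theta u\mu-\theta\phi(y)$. We also have

$$\langle\xi,a-y-b'\rangle\ge u(\alpha-\mu),\qquad\langle\xi,a'-r-b\rangle\ge v(|a'|+\beta-|b|)=0 .$$

The three left-hand sides add up to $\langle\xi,z-y\rangle$. In the sum of the right-hand sides, the coefficient of $u$ is $\alpha-\beta-(1+\theta)\mu=0$. This proves (iii).

**Step 2.** We compare $\phi(z)$ with $\phi(y)$. Subtract from $y$ the vector obtained by swapping an entry of largest magnitude with a zero entry. This shows that $\|y\|_\infty\,\phi(e_1-e_2)\le2\phi(y)$.

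By (i) and (ii), the vector $z-\zeta y$ has zero sum and $\ell^1$-norm at most $\|z\|_1$. It is thus a nonnegative combination of vectors $e_i-e_j$, with total weight at most $\|z\|_1/2$. Since $\|y\|_\infty\ge\tau\|z\|_1/(2k)$,

$$\phi(z)\le\Big(2+\frac{\|z\|_1}{\|y\|_\infty}\Big)\phi(y)\le\frac{4k}\tau\,\phi(y).\tag{7}$$

**Step 3.** For $s>0$, let $x=y+sz_T\in\Sigma$ and $\xi\in\partial\phi(x)$. The subgradient inequality, applied to transpositions of $x$, gives $(\xi_i-\xi_j)(x_i-x_j)\ge0$. Now $x$ is positive on $\operatorname{supp}a$, negative on $\operatorname{supp}b$ and zero on $T^c$. So $\xi$ is ordered. Moreover,

$$\langle\xi,y\rangle=\phi(x)-s\langle\xi,z_T\rangle\ge\phi(y)-2s\phi(z_T).$$

Using (iii), (7) and $1-\theta\ge\gamma/(2k)$, we obtain

$$\lim_{t\to\infty}\big(\phi(tx)-\phi(tx-z)\big)=\min_{\xi\in\partial\phi(x)}\langle\xi,z\rangle\ge\frac{\gamma\tau}{8k^2}\,\phi(z)-2s\phi(z_T).$$

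As $8k^2<2n^2$, the point $tx\in\Sigma$ satisfies Definition 2.3 for $s$ small and $t$ large. ∎

*Proof of Lemma 3.4.* Let $\epsilon=\tau_0/8$, and define

$$A_jz=z+\tfrac\epsilon2\,(e_je_j^Tz+ze_je_j^T).$$

Then $\|A_j-I\|_{op}\le\epsilon\le d^{-2}$. Let $z\in\mathcal K(\tau_0)$ be nonzero. Since $\mathcal D_N(\kappa_0)$ is symmetric, we may assume $\mathrm{tr}\,z\ge0$, and then $\lambda_1(z)>0$. Take a unit eigenvector $u$ for $\lambda_1(z)$ and an index $j$ with $u_j^2\ge1/n$. Put $z'=A_jz$.

We have $\lambda_1(z')\ge u^Tz'u\ge(1+\epsilon/n)\lambda_1(z)$. The quadratic forms of $z$ and $z'$ agree on $e_j^\perp$, so the min-max principle gives $\lambda_2(z')\le\lambda_1(z)$. Finally, $\|z'-z\|_*\le\epsilon\|z\|_*$, which yields

$$\Psi(z')\ge\tfrac78\tau_0\|z\|_*\ge\tfrac12\tau_0\|z'\|_*,\qquad\mathrm{tr}\,z'\ge-\epsilon\|z\|_*\ge-\Psi(z').$$

Lemma A.6 applies to $z'$ with $\tau=\tau_0/2$ and $\gamma=\epsilon/n$. For these values, $\gamma\tau/(2n^2)=\kappa_0$. ∎

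### A.5 Proofs for Section 4

*Proof of Theorem 4.1.* Take $N$ from Lemma 2.2 and put $w_i=N(e_i)$. The norm $\sum_iw_i|x_i|$ dominates $N$ and agrees with it on $\Sigma_1$, so its descent cones are contained in those of $N$. It therefore suffices to treat weighted $\ell^1$-norms.

Let $X_i=|g_i|$, with $g_i$ independent standard Gaussian variables. For weights $w$, the quantity $1-A^U_\Sigma$ is

$$Q(w)=\sum_{i=1}^n\mathbb P\Big(w_iX_i\ge\sum_{j\ne i}w_jX_j\Big),$$

because these events overlap only on null sets. The function $Q$ is continuous on the closed probability simplex. Let $w$ be a minimizer, and suppose that $w_1\ne w_2$. We show that replacing $w_1$ and $w_2$ by their mean $\bar w$ strictly decreases $Q$.

The tail $F(t)=\mathbb P(X_1\ge t)$ is convex on $[0,\infty)$. A term with $i\ge3$ vanishes if $w_i=0$, and otherwise equals $\mathbb EF(\sum_{j\ne i}w_jX_j/w_i)$. It is convex and symmetric in $(w_1,w_2)$, so it does not increase.

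The first two terms add up to $\mathbb P(|w_1X_1-w_2X_2|\ge s)$, where $s=\sum_{j\ge3}w_jX_j$. We have $s>0$ almost surely. Otherwise $Q(w)=1$, whereas $Q<1$ at equal weights. Now

$$|w_1X_1-w_2X_2|=\min(|U|,|V|),\qquad U=w_1g_1+w_2g_2,\quad V=w_1g_1-w_2g_2 .$$

By Fact A.4, conditionally on $s$,

$$\mathbb P(|U|\ge s,\ |V|\ge s)\ge F\Big(s\big/\sqrt{w_1^2+w_2^2}\Big)^2>F\big(s/(\sqrt2\,\bar w)\big)^2 .$$

The last expression is the conditional probability after averaging, since $U$ and $V$ are then independent. This contradicts minimality. The same argument applies to any pair of weights, so the only minimizer has equal weights. ∎

*Proof of Theorem 4.2.*

**Step 1: the $\ell^1$-norm fails almost surely.** This is the bound of [8] on the neighborliness of centrally symmetric polytopes. We include a short proof.

Almost surely, the kernel vectors supported on the first $m+2\le3k$ coordinates form a plane $\{(\langle b_i,y\rangle)_i:y\in\mathbb R^2\}$, with distinct lines $b_i^\perp$. Choose three other lines $L_1,L_2,L_3$ that cut the circle of lines through $0$ into three arcs, each containing at most $k$ of the $b_i^\perp$. Let $T_a$ index the lines in the arc of which $L_a$ is not an endpoint. Take nonzero $y_a\in L_a$ with $y_1+y_2+y_3=0$, and let $z^a$ be the corresponding kernel vectors.

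The segment $[y_2,y_3]$ has midpoint $-y_1/2$, so it sweeps the two arcs adjacent to $L_1$. For $i\in T_1$, the numbers $z_i^2$ and $z_i^3$ therefore have the same sign, and $|z_i^1|=\frac12\sum_a|z_i^a|$. The same reasoning applies to $T_2$ and $T_3$. Summing gives

$$\sum_a\|z^a_{T_a}\|_1=\tfrac12\sum_a\|z^a\|_1.$$

Thus $\Psi(z^a)\ge0$ for some $a$, and $q_m(\|\cdot\|_1)=1$.

**Step 2: construction of $R$.** Since $m\ge2k$, there is $M_0\in\mathbb R^{m\times n}$ that is injective on $\Sigma$. Let $V$ range over the coordinate subspaces of dimension $k$. Choose a finite spanning family of linear forms $\ell$ on $\mathbb R^m$ such that each $M_0V$ is the common kernel of a subfamily. Let

$$P=\Big\{y:\sum_\ell|\ell(y)|\le1\Big\},\qquad\mathcal A=\{a\in\Sigma:\ M_0a\text{ is a vertex of }P\}.$$

The set $\mathcal A$ is finite and symmetric.

Take $x\in V\setminus\{0\}$, scaled so that $M_0x\in\partial P$. Let $F$ be the face of $P$ that contains $M_0x$ in its relative interior. The convex functions $|\ell|$ have constant sum on $F$, so each of them is affine on $F$. Those that vanish at $M_0x$ then vanish on all of $F$. Hence $F\subset M_0V$.

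By injectivity on $\Sigma$, the set $\mathcal A_F=\{a\in\mathcal A:M_0a\in F\}$ lies in $V$, and $x\in\operatorname{conv}\mathcal A_F$. In particular, $\mathcal A$ spans $\mathbb R^n$. Let $R$ be the norm with unit ball $\operatorname{conv}\mathcal A$.

**Step 3: $R$ succeeds near $M_0$.** Choose $\nu_0$ such that $\langle\nu_0,\cdot\rangle$ equals $1$ on $F$ and is smaller than $1$ at the other vertices of $P$. If $M$ is close to $M_0$, it is injective on $V$, and there is $\nu$ close to $\nu_0$ with $\langle\nu,Mv\rangle=\langle\nu_0,M_0v\rangle$ for all $v\in V$. Then $\langle\nu,Ma\rangle=1$ on $\mathcal A_F$. By continuity, $\langle\nu,Ma\rangle<1$ on $\mathcal A\setminus\mathcal A_F$.

Suppose that $Mx'=Mx$ and $R(x')\le R(x)\le1$. Then $x'\in\operatorname{conv}\mathcal A$ and $\langle\nu,Mx'\rangle=1$. This forces $x'\in\operatorname{conv}\mathcal A_F\subset V$, and hence $x'=x$.

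There are finitely many pairs $(V,F)$, so recovery is uniform for all $M$ in a neighborhood of $M_0$. This neighborhood has positive Gaussian measure, which gives $q_m(R)<1$. ∎
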